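# Fewer Gradients than the Condition Number: The Minimax Cost of Finite Sums with Strongly Convex Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of minimizing an average of $n$ smooth, strongly convex functions depends on the gradient variance $G_n$ at the optimum. Lei and Jordan showed that stochastically controlled stochastic gradient (SCSG) can finish within one pass when $G_n$ is small, but its cost is at least linear in the condition number $\kappa$. We replace this term by a polynomially smaller one and prove a matching lower bound for all randomized algorithms. Below one pass, we determine the computation cost, the communication cost and the tradeoff between them up to absolute constants. We also improve on accelerated variance reduction when many passes are needed.

## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

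where each $f_i$ is $L$-smooth and $\mu$-strongly convex. Let $x^*$ be the minimizer, $\tilde x_0$ the initial point and $\epsilon$ the target accuracy. Suppose that

$$G_n=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2\le G,\qquad D_0=\|\tilde x_0-x^*\|^2\le D,$$

and write

$$\kappa=\frac L\mu,\qquad M=\frac{LD}{\epsilon},\qquad N=\frac{G}{\mu\epsilon}.$$

In this setting, SCSG [9] uses $\tilde O(N\wedge n+\kappa)$ gradient evaluations.¹ Carefully tuned stochastic gradient descent (SGD) uses $O(N+\kappa\log M)$ [14], and accelerated variance reduction uses $\tilde O(n+\sqrt{n\kappa})$ [1, 13]. Thus the bounds that are free of $n$ are linear in $\kappa$, while the accelerated bounds do not benefit from a small $G_n$.

We show that both can be improved. For $\epsilon\le\mu D$ and large $\kappa$, the optimal number of gradient evaluations is, up to logarithmic factors,

$$\min\Big\{\sqrt\kappa+\kappa^{2/3}N^{1/3}+N,\quad n+\sqrt\kappa+\big(n\kappa^2(N\wedge n)\big)^{1/4}\Big\}.\tag{1}$$

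The gain occurs when $N\ll n\wedge\kappa$. For example, take $N=1$ and $M=\kappa$. If $n\ge\kappa$, the best earlier bounds we know of are of order $\kappa$, whereas the true cost is $\Theta(\kappa^{2/3})$. If $n=\sqrt\kappa$, the cost drops from $\kappa^{3/4}$ to $\Theta(\kappa^{5/8})$.

The algorithm first reduces the distance to $x^*$ by accelerated steps on one component at a time. It then converts a small distance into a small objective gap. The first phase is a version of the stochastic proximal point method [2, 8, 12]. The lower bounds come from a two-dimensional arrangement of chains, with one direction hiding $x^*$ and the other making it costly to miss $x^*$.

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 describes their limits. Appendix A discusses earlier work, and Appendix B contains the proofs.

¹ The conference version of [9] states this bound with $G_n/(L\epsilon)$ in place of $G_n/(\mu\epsilon)$. Its authors corrected this in the revised arXiv version, which is the one we compare against.

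## 2 Notation, Assumptions and Algorithm

Let $a\wedge b=\min\{a,b\}$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. Without loss of generality $\tilde x_0=0$. We use the assumptions of Theorem 2 in the conference version of [9].

**A1** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

**A2** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

Assumption **A2** holds, for instance, for $\ell_2$-regularized empirical risk minimization.

Fix $n,L,\mu$, $G\ge0$ and $D>0$. Let $\mathcal F$ be the class of problems, in any dimension, that satisfy **A1**, **A2**, $G_n\le G$ and $D_0\le D$. A query $(i,x)$ returns $(f_i(x),\nabla f_i(x))$. An algorithm may choose its indices, query points and output $\hat x$ by arbitrary measurable randomized rules. Define

$$\mathcal E(B,T)=\inf_{\text{algorithms}}\ \sup_{\mathcal F}\ \mathbb E\big(f(\hat x)-f(x^*)\big),$$

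where the infimum is over algorithms that make at most $T$ queries, involving at most $B$ distinct components. The optimal computation and communication costs are

$$C_{\rm comp}(\epsilon)=\min\{T:\mathcal E(n,T)\le\epsilon\},\qquad C_{\rm comm}(\epsilon)=\min\{B:\mathcal E(B,T)\le\epsilon\text{ for some }T\}.$$

Our subroutine is the similar-triangles form of accelerated gradient descent [6, 10], applied to an $\alpha$-strongly convex, $\beta$-smooth function $F$.

**Subroutine** $\mathrm{AG}(F,x,\alpha,\beta,k)$. Start from $A=0$ and $y=z=x$. Repeat the following update $k$ times and return $z$. Let $a>0$ solve $\beta a^2=(A+a)(1+\alpha A)$, set

$$A'=A+a,\quad v=\frac{Ay+az}{A'},\quad z'=\frac{(1+\alpha A)z+a\alpha v-a\nabla F(v)}{1+\alpha A'},\quad y'=\frac{Ay+az'}{A'},$$

and replace $(A,y,z)$ by $(A',y',z')$.

**Algorithm 1.** The inputs are integers $k,m\ge0$ and $b\ge1$. All indices are drawn independently and uniformly from $[n]$.

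1. Draw $i$ and set $u_0=\mathrm{AG}(f_i,\tilde x_0,\mu,L,k)$.
2. For $j=1,\dots,m$, draw $i$, put $\eta_j=4/(\mu j)$, and set
$$u_j=\mathrm{AG}\Big(f_i+\tfrac{1}{2\eta_j}\|\cdot-u_{j-1}\|^2,\ u_{j-1},\ \mu+\tfrac1{\eta_j},\ L+\tfrac1{\eta_j},\ \big\lceil2\sqrt{1+\eta_jL}\,\big\rceil\Big).$$
3. From $x_0=u_m$, take $b-1$ SGD steps with stepsize $1/(4L+\mu b)$. Output $\bar x=\frac1b\sum_{t=0}^{b-1}x_t$.

The algorithm holds one component at a time, and its stepsizes involve neither $G_n$ nor $D_0$.

## 3 Convergence Analysis

The first two steps of the algorithm have the following guarantee.

**Lemma 1** *Under **A1** and **A2**, Steps 1 and 2 draw $m+1$ components, make at most $k+3m+8\sqrt{\kappa m}$ queries, and give*

$$\mathbb E\|u_m-x^*\|^2\le 8\cdot2^{-k/\sqrt\kappa}D_0+\frac{32\,G_n}{\mu^2(m+2)}.$$

### 3.1 Below a Single Pass

For $\gamma>0$, define

$$\Phi_\gamma(B,T)=\min\left\{LD,\ \ \frac{LD}B+\sqrt{\frac{GD}B},\ \ \frac{LD}{B}e^{-\gamma T/\sqrt\kappa}+\frac{G}{\mu B}\Big(1+\frac\kappa B+\frac{\kappa^2}{T^2}\Big)\right\}.$$

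The three entries correspond to returning $\tilde x_0$, running SGD, and running Algorithm 1.

**Theorem 1** *Let $1\le B\le T$ be integers.*

1. *We have $\mathcal E(B,T)\lesssim\Phi_{1/8}(B,T)$. Algorithm 1 attains the third entry with*
$$k=\lfloor T/4\rfloor,\qquad m=\Big\lfloor\frac B{24}\wedge\frac{T^2}{4096\,\kappa}\Big\rfloor,\qquad b=\lceil B/2\rceil.\tag{2}$$
2. *If $\kappa\ge2^{10}$ and $B\le n/2$, then $\mathcal E(B,T)\gtrsim\Phi_{512}(B,T)$.*

**Corollary 1** *Suppose that $\kappa\ge2^{10}$ and that $M$ exceeds a sufficiently large absolute constant. Put*

$$S=\min\Big\{M+\frac{MN}\kappa,\ \ \sqrt\kappa\log\Big(1+\frac M{\sqrt\kappa}\Big)+\kappa^{2/3}N^{1/3}+N\Big\}.$$

*Then*

$$n\wedge S\lesssim C_{\rm comp}(\epsilon)\lesssim S,\qquad C_{\rm comm}(\epsilon)\asymp\min\Big\{n,\ M+\frac{MN}\kappa,\ 1+\sqrt{\kappa N}+N\Big\}.$$

**Remark 1** The two optimal costs cannot in general be attained together. When the third entry of $\Phi_{512}$ is the smallest, Theorem 1 forces $BT^2\gtrsim\kappa^2N$. For $N=1$ and $M=\kappa\le n$, the optimal pairs $(B,T)$ follow the curve $BT^2\asymp\kappa^2$ from $(\kappa^{1/2},\kappa^{3/4})$ to $(\kappa^{2/3},\kappa^{2/3})$.

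### 3.2 Beyond a Single Pass

When several passes are affordable, we replace Step 3 by the VRADA method of Song, Jiang and Ma [13]. Let $s_n=1+\lceil\log_2\log_2(2n)\rceil$ and

$$\Psi_\gamma(T)=\frac{nL}{T^2}\left[De^{-\gamma T/\sqrt\kappa}+\Big(D\wedge\frac{\kappa G}{\mu^2T^2}\Big)e^{-\gamma T/\sqrt{n\kappa}}\right].$$

**Theorem 2** *Let $n\le\kappa$.*

1. *If $T\ge72ns_n$, then $\mathcal E(n,T)\lesssim\Psi_c(T)$.*
2. *If $\kappa\ge2^{10}$ and $T\ge n$, then $\mathcal E(n,T)\gtrsim\Psi_C(T)$.*

**Corollary 2** *In the setting of Corollary 1, suppose that $n\le\kappa$, and put*

$$P=\sqrt\kappa\log\Big(1+\sqrt{\frac{nM}\kappa}\Big)+\sqrt{n\kappa}\,\log\Big(1+\min\Big\{\Big(\frac M\kappa\Big)^{1/2},\Big(\frac Nn\Big)^{1/4}\Big\}\Big).$$

*Then*

$$S\wedge(n+P)\ \lesssim\ C_{\rm comp}(\epsilon)\ \lesssim\ S\wedge(ns_n+P).$$

The two sides agree up to a constant whenever $S\lesssim n$ or $P\gtrsim ns_n$. For $n>\kappa$, Corollary 1 and the $O(n\log M)$ cost of SVRG [7] show that $C_{\rm comp}(\epsilon)$ equals $n\wedge S$ within a factor $O(\log M)$. Together these statements give (1).

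## 4 Discussion

The improvement relies on strong convexity of the individual components and on knowledge of $\mu$. If only $f$ is strongly convex, order $\kappa$ independent samples can be necessary even when the variance at the optimum is zero [16].

Some gaps remain. Corollary 2 leaves an additive $O(n\log\log n)$ term. For $n>\kappa$, costs above one pass are determined only within a logarithmic factor. We have not determined $\mathcal E(B,T)$ for $n/2<B<n$. Finally, the lower bounds use high-dimensional instances, and we have not tried to optimize the threshold $2^{10}$.

## A Comparison to Existing Methods

### A.1 Computation Complexity

Table 1 lists the bounds in our notation.

| Method | Computation cost | Needs **A2**? |
|---|---|---|
| SCSG [9] | $\tilde O(N\wedge n+\kappa)$ | No |
| SGD [14] | $O\big((M+MN/\kappa)\wedge(\kappa\log M+N)\big)$ | No |
| SVRG [7] | $O((n+\kappa)\log M)$ | No |
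| Katyusha [1] | $O((n+\sqrt{n\kappa})\log M)$ | No |
| VRADA [13], $n\le\kappa$ | $O\big(ns_n+\sqrt{n\kappa}\log(1+\sqrt{M/\kappa})\big)$ | As a regularizer |
| Stochastic proximal point [8] | $\tilde O(\sqrt\kappa+\kappa\sqrt N+\kappa N)$ | Yes |
| Corollary 1 | $O(\sqrt\kappa\log M+\kappa^{2/3}N^{1/3}+N)$ | Yes |
| Corollary 2, $n\le\kappa$ | $O\big(ns_n+\sqrt\kappa\log M+(n\kappa^2N)^{1/4}\big)$ | Yes |

Table 1: Gradient evaluations sufficient for an expected objective gap of $\epsilon$. The last two rows are simplified upper bounds.

The closest algorithmic work concerns the stochastic proximal point method, whose distance to $x^*$ can be bounded independently of $L$ [2, 8, 12]. Khaled and Jin [8] also propose solving its subproblems by accelerated gradient descent. The corresponding row of Table 1 is our conversion of their distance bound through $f(x)-f(x^*)\le\frac L2\|x-x^*\|^2$. Lemma 1 is a version of this known guarantee without logarithmic overhead in the inner loop. A similar overhead is removed for Catalyst, by other means, in [4]. Reducing cost through a growing sample is studied in [5].

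What is new here is the set of objective-gap rates in Theorems 1 and 2, together with their optimality. The lower bounds borrow three devices. The chains come from Nesterov [10]. Hiding coordinates by a random rotation and a flat region comes from Woodworth and Srebro [15]; see [3] for another treatment of unbounded queries. Placing curvature on rarely seen samples is a standard statistical argument, used for example in [16]. The instances of [15] are not designed to have small $G_n$, and our grid construction supplies that control.

### A.2 Communication Complexity

Methods that compute a full gradient access all $n$ components. SGD and the revised SCSG draw a fresh index at every step, so their communication bounds equal their computation bounds, capped at $n$. The conversion above gives $\tilde O(1+\kappa N)$ accesses for the stochastic proximal point method. Corollary 1 lowers this to $O(1+\sqrt{\kappa N}+N)$. The role of sample reuse in federated optimization under interpolation is studied in [11].

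## B Technical Proofs

Throughout, $g_i=\nabla f_i(x^*)$. For a uniform index $i$, we have $\mathbb Eg_i=0$ and $\mathbb E\|g_i\|^2=G_n$.

### B.1 Lemmas

Lemmas 2 and 3 are standard. We prove them in the forms we need.

**Lemma 2** *After $k$ steps of $\mathrm{AG}(F,x,\alpha,\beta,k)$, for every $u$,*

$$A\big(F(y)-F(u)\big)+\frac{1+\alpha A}2\|z-u\|^2\le\frac12\|x-u\|^2.\tag{3}$$

*The number $A$ depends only on $\alpha,\beta,k$. It satisfies $A\ge k^2/(4\beta)$ and $1+\alpha A\ge\frac18\,2^{k\sqrt{\alpha/\beta}}$.*

**Proof [Lemma 2]** Consider one step. Let $l$ be the linearization of $F$ at $v$, and put

$$\psi(u)=a\,l(u)+\frac{a\alpha}2\|u-v\|^2+\frac{1+\alpha A}2\|u-z\|^2.$$

This quadratic has curvature $1+\alpha A'$ and minimizer $z'$. Since $y'-v=(a/A')(z'-z)$ and $\beta a^2/A'=1+\alpha A$, smoothness and strong convexity give

$$\begin{aligned}
A'F(y')&\le A\,l(y)+a\,l(z')+\frac{1+\alpha A}2\|z'-z\|^2\le AF(y)+\psi(z')\\
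&\le AF(y)+aF(u)+\frac{1+\alpha A}2\|u-z\|^2-\frac{1+\alpha A'}2\|u-z'\|^2.
\end{aligned}$$

Hence the left side of (3) never increases, which proves (3).

From $a^2\ge A'/\beta$ we get $\sqrt{A'}-\sqrt A\ge a/(2\sqrt{A'})\ge1/(2\sqrt\beta)$, and the first growth bound follows. In particular, $\alpha A\ge1$ after $k_0=\lceil2\sqrt{\beta/\alpha}\rceil\le3\sqrt{\beta/\alpha}$ steps. Also $A'\ge(1+\sqrt{\alpha/\beta})A\ge2^{\sqrt{\alpha/\beta}}A$. This proves the second bound for $k\ge k_0$, and it is trivial for $k<k_0$. ∎

**Proof [Lemma 1]** Write $e_j=\mathbb E\|u_j-x^*\|^2$. By **A2**, $f_i(y)-f_i(x^*)\ge-\|g_i\|^2/(2\mu)$ for every $y$. Applying (3) to Step 1 with $u=x^*$ gives

$$e_0\le\frac{D_0+AG_n/\mu}{1+\mu A}\le8\cdot2^{-k/\sqrt\kappa}D_0+\frac{G_n}{\mu^2}.\tag{4}$$

Now fix stage $j$, and write $x=u_{j-1}$, $\eta=\eta_j$ and $F=f_i+\|\cdot-x\|^2/(2\eta)$. The prescribed number of steps ensures $A\ge\eta$. By convexity and completing the square,

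$$\begin{aligned}
F(y)-F(x^*)&\ge\langle g_i,x-x^*\rangle+\langle g_i,y-x\rangle+\frac{\|y-x\|^2-\|x-x^*\|^2}{2\eta}\\
&\ge\langle g_i,x-x^*\rangle-\frac\eta2\|g_i\|^2-\frac{\|x-x^*\|^2}{2\eta}.
\end{aligned}$$

The remaining inner product has mean zero because $i$ is independent of $x$. Thus (3) yields

$$(1+A/\eta+\mu A)\,e_j\le(1+A/\eta)\,e_{j-1}+A\eta G_n.$$

Since $A/(1+A/\eta)\in[\eta/2,\eta]$, this implies $(1+\mu\eta/2)e_j\le e_{j-1}+\eta^2G_n$. Substituting $\eta=4/(\mu j)$ and multiplying by $j(j+1)$, we obtain

$$(j+1)(j+2)\,e_j\le j(j+1)\,e_{j-1}+32G_n/\mu^2.$$

Therefore $(m+1)(m+2)e_m\le2e_0+32mG_n/\mu^2$, and (4) gives the stated bound.

Stage $j$ makes at most $3+4\sqrt{\kappa/j}$ queries. These sum to at most $3m+8\sqrt{\kappa m}$. ∎

**Lemma 3** *Under **A1**, SGD with stepsize $\eta\le1/(4L)$ satisfies*

$$\mathbb Ef\Big(\frac1b\sum_{t=0}^{b-1}x_t\Big)-f(x^*)\le\frac{\mathbb E\|x_0-x^*\|^2}{\eta b}+2\eta G_n.$$

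**Proof [Lemma 3]** Smoothness and convexity give $\|\nabla f_i(x)-g_i\|^2\le2L\big(f_i(x)-f_i(x^*)-\langle g_i,x-x^*\rangle\big)$ [10, Theorem 2.1.5]. Hence $\mathbb E\|\nabla f_i(x)\|^2\le4L(f(x)-f(x^*))+2G_n$, and

$$\mathbb E\|x_{t+1}-x^*\|^2\le\mathbb E\|x_t-x^*\|^2-\eta\,\mathbb E\big(f(x_t)-f(x^*)\big)+2\eta^2G_n.$$

Sum over $t$ and use the convexity of $f$. ∎

### B.2 Convergence Analysis of the Algorithms

**Proof [Theorem 1, Part 1]** Returning $\tilde x_0$ has error at most $LD/2$. Lemma 3 with $b=B$ and $\eta=\frac1{4L}\wedge\sqrt{D/(GB)}$ gives the second entry of $\Phi_{1/8}$.

Under (2), Steps 1 and 2 use at most $T/2$ queries, and so does Step 3. The total number of draws is $m+b\le B$. By Lemma 1,

$$e_m\lesssim D\,2^{-T/(4\sqrt\kappa)}+\frac G{\mu^2}\Big(\frac1B+\frac\kappa{T^2}\Big).\tag{5}$$

By Lemma 3,

$$\mathbb E\big(f(\bar x)-f(x^*)\big)\lesssim\Big(\frac LB+\mu\Big)e_m+\frac G{\mu B}.$$

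Only the term $\mu e_m$ needs attention. If $B\le\kappa$, then $\mu\le L/B$. If $B>\kappa$, then $\kappa/T^2\le1/B$ and $\mu\le(L/B)(T/\sqrt\kappa)$, so

$$\mu e_m\lesssim\frac{LD}B\cdot\frac T{\sqrt\kappa}\,2^{-T/(4\sqrt\kappa)}+\frac G{\mu B}\lesssim\frac{LD}Be^{-T/(8\sqrt\kappa)}+\frac G{\mu B}.$$

Both cases give the third entry. ∎

**Proof [Theorem 2, Part 1]** We use Theorem 1 of [13], which concerns an average of $n$ convex $L$-smooth functions plus a known $\mu$-strongly convex regularizer. With inner-loop length $4n$, each epoch of VRADA costs at most $9n$ queries. Started at $x$, its expected error after $s\ge2$ epochs is at most $\|x-x^*\|^2/(2A_s)$, where

$$A_1=\frac1L,\qquad A_s=A_{s-1}+\sqrt{\frac{2nA_{s-1}(1+\mu A_{s-1})}{L}},\qquad A_{s_n+j}\ge\frac{nj^2}{8L}\quad(j\ge0).$$

Apply this to the components $f_i-\frac\mu2\|\cdot\|^2$ with regularizer $\frac\mu2\|\cdot\|^2$. Since $n\le\kappa$, the recursion gives $A_s\ge2^{\sqrt{n/\kappa}}A_{s-1}$. Take $j=\lfloor T/(72n)\rfloor\ge1$ and run $s_n+2j$ epochs. This costs at most $T/2$ queries, and the expected error is

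$$\lesssim\frac{nL}{T^2}e^{-cT/\sqrt{n\kappa}}\,\mathbb E\|x-x^*\|^2.$$

If $D\le\kappa G/(\mu^2T^2)$, start at $x=\tilde x_0$. Otherwise start at $x=u_m$, computed with $B=T$ in (2). Then (5) gives

$$\mathbb E\|x-x^*\|^2\lesssim De^{-T/(8\sqrt\kappa)}+\frac{\kappa G}{\mu^2T^2}\Big(1+\frac T\kappa\Big).$$

Since $T/\kappa\le T/\sqrt{n\kappa}$, the last factor is absorbed by decreasing $c$. ∎

### B.3 Construction of the Hard Instances

We first reduce arbitrary algorithms to a rule for revealing coordinates. For a set $W$ of coordinates, $\Pi_W$ sets all coordinates outside $W$ to zero.

**Lemma 4** *Let $\kappa\ge12$ and let $V$ be a finite set. Let $h_1,\dots,h_n:\mathbb R^V\to\mathbb R$ be convex, Lipschitz and $(L/4)$-smooth, and let $z^*$ minimize $\bar h(z)=\mu\|z\|^2+\frac1n\sum_ih_i(z)$.*

*Suppose that each finite index sequence $\sigma$ is assigned a set $V(\sigma)\subseteq V$, with $V(\emptyset)=\emptyset$ and $V(\sigma)\subseteq V(\sigma,i)$. Suppose also that, for some $\delta>0$ and all $\sigma,i$,*

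$$h_i(z)=h_i(\Pi_{V(\sigma,i)}z)\quad\text{whenever }|z_v|<\delta\text{ for all }v\notin V(\sigma).\tag{6}$$

*Then for every $T$ there is a random problem with $\mu$-strongly convex, $(L/2)$-smooth components and*

$$D_0=\|z^*\|^2,\qquad G_n=\frac1n\sum_i\|2\mu z^*+\nabla h_i(z^*)\|^2,$$

*that has the following property. Let an algorithm make at most $T$ queries, with index sequence $\sigma$ and output $\hat x$. With probability at least $1/2$, there is a $\hat z\in\mathbb R^V$ with $|\hat z_v|<\delta$ for all $v\notin V(\sigma)$ and*

$$\|\hat x-x^*\|\ge\|\hat z-z^*\|,\qquad f(\hat x)-f(x^*)\ge\bar h(\hat z)-\bar h(z^*).\tag{7}$$

**Proof [Lemma 4]** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $U\in\mathbb R^{d\times V}$ have uniformly random orthonormal columns $U_v$, and set

$$f_i(x)=\mu\|x\|^2+\chi(\|x\|^2/\rho^2)\,h_i(U^\top x).$$

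The first and second derivatives of the cutoff are $O(1/\rho)$ and $O(1/\rho^2)$. On its support, $|h_i(U^\top x)|\le|h_i(0)|+2\Lambda\rho$, where $\Lambda$ is a Lipschitz constant of $h_i$. Along any unit-speed line, the derivative of $f_i$ is therefore Lipschitz, and its second derivative is almost everywhere within $C(\Lambda/\rho+|h_i(0)|/\rho^2)$ of the interval $[2\mu,2\mu+L/4]$.

Choose $\rho$, independently of $d$, so large that this deviation is at most $\mu$ for every $i$, and

$$\rho>2\|z^*\|,\qquad\mu\rho^2/8\ge\bar h(0)-\bar h(z^*).\tag{8}$$

Then $f_i$ is $\mu$-strongly convex and $(L/2)$-smooth. Moreover, $\nabla f_i(Uz^*)=U(2\mu z^*+\nabla h_i(z^*))$. Hence $x^*=Uz^*$, and the formulas for $D_0$ and $G_n$ follow.

Fix the random seed of the algorithm. We may assume that it respects its budget on every sequence of answers. Consider a simulated run in which a query to $i$, made after the index sequence $\sigma$, is answered with $h_i(\Pi_{V(\sigma,i)}U^\top x)$ in place of $h_i(U^\top x)$.

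In this run, the next index and point are determined by the columns in $V(\sigma)$. We may thus generate each column only when its index enters $V(\sigma)$. Given the past, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-|V|$. If the next query or output $x$ has $\|x\|\le2\rho$, Chebyshev's inequality gives

$$\mathbb P\big(|\langle U_v,x\rangle|\ge\delta\mid\text{past}\big)\le\frac{4\rho^2}{\delta^2(d-|V|)}\qquad(v\notin V(\sigma)).$$

Take $d$ so large that, with probability at least $1/2$, none of these at most $(T+1)|V|$ events occurs.

In that case every simulated answer is the true one. For $\|x\|\le2\rho$, this follows from (6), which holds on an open set and so also identifies the gradients. For $\|x\|>2\rho$, the cutoff vanishes near $x$. By induction, the simulated and true runs coincide.

If $\|\hat x\|\le\rho$, then $\hat z=U^\top\hat x$ satisfies (7). Otherwise $\|\hat x-x^*\|\ge\rho/2$, and $\hat z=0$ satisfies (7) by (8) and strong convexity. ∎

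**The grid.** Choose $R>0$ and integers $1\le m\le n$, $\ell\ge1$, $k\ge0$ and $w\ge1$. Put $K=k+w$, and assume that

$$K=1\qquad\text{or}\qquad mw^2\le\kappa/2^{10}.\tag{9}$$

Let $I_1,\dots,I_m\subseteq[n]$ be disjoint groups of size $p=\lfloor n/m\rfloor\ge n/(2m)$. Their union $I$ has $|I|\ge n/2$. The coordinates are $V=I\times[\ell]\times[K]$, so each $i\in I$ owns a grid with $\ell$ rows and $K$ columns. We plant the solution

$$z^*_{i,r,s}=\zeta_s=aq^s,\qquad q=1-\frac1{2w},$$

where $a>0$ is chosen so that $\|z^*\|^2=R$.

Let $\delta=\zeta_K/(8w\ell)$. Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(t)=(t-2\delta)_+\wedge a$ for $t\ge0$. It is convex, Lipschitz and $1$-smooth, and it vanishes on $[-2\delta,2\delta]$. Furthermore,

$$\phi'(t)\ge t/2,\qquad\phi(t)\ge t^2/8\qquad(4\delta\le t\le a).\tag{10}$$

Put $\lambda=2\mu n/p\le4\mu m$ and $\pi_s=\lambda\sum_{t=s}^K\zeta_t$. For $y\in\mathbb R^K$, define

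$$H(y)=-\pi_1y_1+\sum_{s=2}^K\omega_s\,\phi(y_{s-1}-y_s),\qquad\omega_s=\frac{\pi_s}{\phi'(\zeta_{s-1}-\zeta_s)}.$$

For $i\notin I$, set $h_i=0$. For $i\in I_j$, set

$$h_i(z)=\sum_{i'\in I_j}\sum_{r=1}^\ell H(z_{i',r,\cdot})+Q_i(z),\qquad Q_i(z)=\frac L{32}\sum_{s=k+1}^K\sum_{r=1}^\ell\phi(z_{i,r-1,s}-z_{i,r,s}),$$

where $z_{i,0,s}$ denotes the constant $\zeta_s$. The horizontal chains $H$ are shared within a group. The vertical chains in $Q_i$ belong to component $i$ alone and occupy the last $w$ columns.

*Smoothness.* For $2\le s\le K$, the gap $\zeta_{s-1}-\zeta_s=\zeta_{s-1}/(2w)$ lies in $[4\delta,a]$, and $\pi_s\le2w\lambda\zeta_s$. By (9) and (10), $\omega_s\le8\lambda w^2\le L/32$. A union of disjoint paths with weights at most $L/32$ contributes at most $L/8$ to the smoothness constant. Adding the two directions shows that $h_i$ is $(L/4)$-smooth. It is also convex and Lipschitz.

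*The minimizer and its variance.* With $\pi_{K+1}=0$, we have $\partial_sH(\zeta)=-\pi_s+\pi_{s+1}=-\lambda\zeta_s$. Both $Q_i$ and its gradient vanish at $z^*$. For $i\in I_j$, the gradient $\nabla h_i(z^*)$ is therefore $-\lambda$ times the restriction of $z^*$ to group $j$. These gradients average to $-2\mu z^*$, so $z^*$ minimizes $\bar h$, and

$$G_n=\frac pn\lambda^2R-4\mu^2R=4\mu^2R\Big(\frac np-1\Big)\le8\mu^2mR\cdot\mathbf 1\{m>1\}.\tag{11}$$

The point $z^*$ also minimizes $\bar h-\frac1n\sum_{i\in I}Q_i$, which is convex. Hence

$$\bar h(z)-\bar h(z^*)\ge\frac1n\sum_{i\in I}Q_i(z).\tag{12}$$

*The revealed coordinates.* Given $\sigma$, let $t_j$ count the queries to group $j$, and let $n_i$ count the queries to component $i$. For $i\in I_j$, declare

$$(i,r,s)\in V(\sigma)\iff s\le t_j\ \text{ or }\ r\le n_i\ \text{ or }\ t_j>k.$$

We verify (6) for a new query to $i\in I_j$; the case $i\notin I$ is trivial. If $t_j+1>k$, then $V(\sigma,i)$ contains every variable of $h_i$. Otherwise, it contains the variables of the linear terms and of the vertical terms with $r=1$. Consider any other term with an endpoint outside $V(\sigma,i)$.

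- A horizontal term joining $(i',r,s-1)$ and $(i',r,s)$ must have $r>n_{i'}$ and $s-1>t_j$.
- A vertical term joining $(i,r-1,s)$ and $(i,r,s)$ must have $r-1>n_i$ and $s>k\ge t_j$.

In both cases the two endpoints lie outside $V(\sigma)$. Their difference is less than $2\delta$ in absolute value, both at $z$ and at $\Pi_{V(\sigma,i)}z$. The term vanishes at both points, which proves (6).

**Lemma 5** *Let $R>0$ and $T\ge1$. In each case below, there is a random problem with $\mu$-strongly convex, $(L/2)$-smooth components, with $D_0=R$ and with $G_n$ bounded as in (11), for which the stated bounds hold.*

1. *Let $1\le m\le n\wedge(\kappa/2^{10})$. Every algorithm with at most $T$ queries has*
$$\mathbb E\|\hat x-x^*\|^2\gtrsim Re^{-512T/\sqrt{m\kappa}}.$$
*If $T\ge n$, it also has*
$$\mathbb E\big(f(\hat x)-f(x^*)\big)\gtrsim\frac{nL}{T^2}Re^{-512T/\sqrt{m\kappa}}.$$
2. *Let $\kappa\ge12$ and $m=2B\le n$. Every algorithm with at most $T$ queries to at most $B$ components has $\mathbb E\|\hat x-x^*\|^2\gtrsim R$.*

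**Proof [Lemma 5]** We apply Lemma 4 to the grid and work on its event of probability at least $1/2$. For Part 1, take

$$w=\Big\lfloor\sqrt{\kappa/(2^{10}m)}\Big\rfloor,\qquad k=\lfloor4T/m\rfloor,\qquad\nu=\lfloor8T/n\rfloor,\qquad\ell=2\nu+1.$$

We have $q\ge e^{-1/w}$, $q^{2w}\le e^{-1}$ and $w\ge\frac1{64}\sqrt{\kappa/m}$. The fraction of $R$ carried by the last $w$ columns is thus

$$\tau=\frac{q^{2k}(1-q^{2w})}{1-q^{2K}}\ge\frac12e^{-2k/w}\ge\frac12e^{-512T/\sqrt{m\kappa}}.$$

Call $i\in I_j$ *good* if $t_j\le k$ and $n_i\le\nu$ at the end of the run. Fewer than $m/4$ groups violate the first condition. Fewer than $n/8\le|I|/4$ components violate the second. So at least $|I|/2$ components are good.

For good $i$, $r>\nu$ and $s>k$, we have $|\hat z_{i,r,s}|<\delta\le\zeta_s/2$. Consequently,

$$\|\hat z-z^*\|^2\ge\frac{|I|}2\cdot\frac\ell2\sum_{s>k}\frac{\zeta_s^2}4=\frac{\tau R}{16}.$$

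For good $i$ and $s>k$, the vertical differences in column $s$ sum to $\zeta_s-\hat z_{i,\ell,s}\ge\zeta_s/2$. Since $\zeta_s/(2\ell)\in[4\delta,a]$, Jensen's inequality and (10) give

$$\sum_{r=1}^\ell\phi(\hat z_{i,r-1,s}-\hat z_{i,r,s})\ge\ell\,\phi\Big(\frac{\zeta_s}{2\ell}\Big)\ge\frac{\zeta_s^2}{32\ell}.$$

By (12), $\bar h(\hat z)-\bar h(z^*)\ge L\tau R/(2^{11}n\ell^2)$. If $T\ge n$, then $\ell\le17T/n$. Part 1 now follows from (7).

For Part 2, take $k=0$ and $w=\ell=1$. At least half of the groups are never queried, and none of their coordinates is in $V(\sigma)$. Hence $\|\hat z-z^*\|^2\ge R/8$. ∎

The next lemma turns distance into objective error when many components remain unseen.

**Lemma 6** *Let $1\le B\le n/2$. Suppose that a random problem in $\mathcal F$ has $(L/2)$-smooth components and forces $\mathbb E\|\hat x-x^*\|^2\ge\Delta$ for every algorithm with budgets $(B,T)$. Then $\mathcal E(B,T)\ge L\Delta/(32B)$.*

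**Proof [Lemma 6]** Draw independent $\xi_i\sim\mathrm{Bernoulli}(1/(2B))$, and put $f_i^\xi=f_i+\frac L4\xi_i\|\cdot-x^*\|^2$. This changes neither $x^*$ nor $G_n$, so the new problem is in $\mathcal F$.

Let $J$ and $\hat x$ be the queried set and the output of an algorithm on the original problem. They are independent of $\xi$. If $\xi_i=0$ for all $i\in J$, the run on the new problem with the same seed is identical, and its error is at least $\frac L{4n}\sum_{i\notin J}\xi_i\|\hat x-x^*\|^2$. The expected error on the new problem is therefore at least

$$\Big(1-\frac1{2B}\Big)^B\cdot\frac{n-B}{2Bn}\cdot\frac L4\,\Delta\ge\frac{L\Delta}{32B}.\qquad∎$$

### B.4 Analysis of the Lower Bounds

We use Part 1 of Lemma 5 with two choices of $(m,R)$. The first is $(1,D)$. The second is

$$m_*=\min\big\{n,\ \lceil T^2/\kappa\rceil,\ \lfloor\kappa/2^{10}\rfloor\big\},\qquad R_*=D\wedge\frac{\kappa G}{16\mu^2T^2}.$$

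Both give problems in $\mathcal F$ by (11), because $m_*>1$ implies $m_*\le2T^2/\kappa$. Also,

$$\frac T{\sqrt{m_*\kappa}}\le\max\Big\{\frac T{\sqrt{n\kappa}},\ 1,\ \frac{46T}\kappa\Big\}.\tag{13}$$

Whenever a chosen value of $R$ is zero, the corresponding bound is trivial.

**Proof [Theorem 1, Part 2]** Write

$$W=\frac{LD}B,\quad W_0=We^{-512T/\sqrt\kappa},\quad Y=\frac G{\mu B},\quad X=Y\Big(\frac\kappa B+\frac{\kappa^2}{T^2}\Big),\quad Z=\sqrt{\frac{GD}B}.$$

Then $\Phi_{512}=\min\{LD,\ W+Z,\ W_0+X+Y\}$. We claim that

$$\mathcal E(B,T)\gtrsim W_0+(W\wedge X)+\min\{LD,Y,Z\}.\tag{14}$$

The first term follows from the choice $(1,D)$ and Lemma 6.

For the second term, use Part 2 of Lemma 5 with $R=D\wedge\frac G{16\mu^2B}$. Lemma 6 gives $\mathcal E\gtrsim W\wedge(Y\kappa/B)$, which suffices if $T^2>\kappa B$. If $T^2\le\kappa B$, then $T\le\sqrt{n\kappa}$ and $T\le\kappa$, so the right side of (13) is at most $46$. The choice $(m_*,R_*)$ and Lemma 6 then give $\mathcal E\gtrsim W\wedge(Y\kappa^2/T^2)$, which suffices in this case.

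For the third term, let $\mu'$ be the point of $[\mu,L/12]$ nearest to $\sqrt{G/(BD)}$. Apply Part 2 of Lemma 5 with $\mu'$ in place of $\mu$ and $R=D\wedge\frac G{16\mu'^2B}$. The resulting problems are in $\mathcal F$ and are $\mu'$-strongly convex. Hence

$$\mathcal E\gtrsim\mu'D\wedge\frac G{\mu'B}\gtrsim\min\{LD,Y,Z\}.$$

This proves (14).

It remains to compare (14) with $\Phi_{512}$. We are done if its last minimum equals $LD$, so assume that it equals $Y\wedge Z$. Note that $Z$ is the geometric mean of $Y$ and $\mu D$.

1. Suppose $B\le\kappa$, so that $Y\le X$ and $\mu D\le W$. If $X\le W$, the right side of (14) is at least $(W_0+X+Y)/2$. Otherwise it is at least $W+(Y\wedge Z)\ge(W+Z)/2$, since $Z\le(Y\wedge Z)+\mu D$.
2. Suppose $B>\kappa$, so that $X\le2Y$ and $W<\mu D$. If $Y\le Z$, the right side of (14) is at least $(W_0+X+Y)/3$. Otherwise $Z\ge\mu D>W$, and it is at least $(W+Z)/2$. ∎

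**Proof [Theorem 2, Part 2]** Use the objective bound in Part 1 of Lemma 5. The choice $(1,D)$ gives the first term of $\Psi_C$. Since $n\le\kappa$, the right side of (13) is at most $1+46T/\sqrt{n\kappa}$. The choice $(m_*,R_*)$ therefore gives the second term. ∎

### B.5 Computation and Communication Costs

We use one elementary fact. For fixed $p,\gamma,\theta>0$, the solution $t\ge0$ of $t^pe^{\gamma t}=\theta y$ satisfies

$$t\asymp\log(1+y^{1/p})\quad\text{uniformly in }y\ge0,\tag{15}$$

with constants depending only on $p,\gamma,\theta$. Indeed, the ratio of the two sides is positive and continuous on $(0,\infty)$, with positive finite limits at both ends.

**Proof [Corollary 1]** Without any query, the two problems $f_i(x)\equiv\frac L2(x\pm\sqrt D)^2$ force an error of at least $LD/2>\epsilon$. Both costs are thus at least one. Since $M$ is large, the entry $LD$ cannot be the minimum in Part 2 of Theorem 1 when $\mathcal E\le\epsilon$.

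The second entry of $\Phi_\gamma$ reaches any fixed multiple of $\epsilon$ at

$$B\asymp M+GD/\epsilon^2=M+MN/\kappa.$$

For computation, set $B=T$. The third entry divided by $\epsilon$ is then of order

$$\frac MTe^{-\gamma T/\sqrt\kappa}+\frac NT+\frac{\kappa^2N}{T^3}.$$

By (15), it reaches any fixed constant at $T\asymp\sqrt\kappa\log(1+M/\sqrt\kappa)+N+(\kappa^2N)^{1/3}$. Part 1 of Theorem 1 gives $C_{\rm comp}\lesssim S$. Part 2 shows that either $C_{\rm comp}>n/2$ or $C_{\rm comp}\gtrsim S$.

For communication, let $T\to\infty$. The third entry divided by $\epsilon$ decreases to $N/B+\kappa N/B^2$. The least positive integer $B$ that brings this below a fixed constant is of order $1+N+\sqrt{\kappa N}$. The two parts of Theorem 1, together with $C_{\rm comm}\le n$, finish the proof. ∎

**Proof [Corollary 2]** With $u=T/\sqrt\kappa$ and $v=T/\sqrt{n\kappa}$,

$$\frac{\Psi_\gamma(T)}\epsilon=\frac{nM/\kappa}{u^2e^{\gamma u}}+\min\Big\{\frac{M/\kappa}{v^2e^{\gamma v}},\ \frac{N/n}{v^4e^{\gamma v}}\Big\}.$$

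By (15), this reaches any fixed constant at $T\asymp P$. Part 1 of Theorem 2 and Corollary 1 give the upper bound.

If $S\le n$, the lower bound follows from Corollary 1. Otherwise that corollary gives $C_{\rm comp}\gtrsim n$. Part 2 of Theorem 2, applied at $T=C_{\rm comp}+n$, gives $C_{\rm comp}+n\gtrsim P$. Hence $C_{\rm comp}\gtrsim n+P$. ∎
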